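Claude

*Autonomous unpublished manuscript*

MATHEMATICS

# A BOUND IN TERMS OF THE DEGREE FOR THE NUMBER OF ARCS OF AN ABSOLUTE MINIMAL, FOR ONE STATE VARIABLE AND FINITELY MANY CONTROL VALUES

**Abstract.** We consider convexified optimal control problems with one state variable and $r$ control values, on a rectangle. Suppose the data are rational functions of degree at most $d$ with no poles in the rectangle. We prove that, if an admissible curve exists, the absolute minimum is attained on a curve with at most $N(d,r)$ arcs. The bound is independent of the coefficients, the rectangle and the end points, and no genericity is assumed. A uniform bound also holds in every globally subanalytic family of analytic problems. For two control values with distinct polynomial velocities, and a polynomial integrand linear in $y'$, the bound is polynomial in $d$.

---

Let $G=[a,b]\times[c_-,c_+]$, and let $F_j(x,y)$, $g_j(x,y)$, $j=1,\dots,r$, be analytic in a neighborhood of $G$. We study the curves in $G$ that give the absolute minimum to

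$$I=\int_a^b\sum_j\lambda_j(x)F_j(x,y)\,dx \tag{1}$$

under the conditions

$$y'=\sum_j\lambda_j(x)g_j(x,y);\qquad \lambda_j\ge0,\quad \sum_j\lambda_j=1;\qquad y(a)=a_1,\quad y(b)=b_1. \tag{2}$$

The weights $\lambda_j$ are measurable. Conditions (2) are assumed consistent, so the minimum is attained. A minimizing curve is called a *minimal*, and the pairs $(g_j,F_j)$ are called *modes*. Equivalently, one minimizes $\int L(x,y,y')\,dx$, where the graph of $L(x,y,\cdot)$ is the lower boundary of the convex hull of the modes.

This includes every problem affine in a control that ranges over a polytope. It also includes the convexification of Krotov's problem [1],

$$\int F(x,y,p)\,dx\to\min,\qquad y'=g(x,y,p),\qquad |p|\le1,$$

whenever all points $(g,F)$ lie on or above the convex hull of those given by finitely many fixed values of $p$.

An arc is *pure* if some $\lambda_j\equiv1$ on it. It is *mixed* if it is a subanalytic curve inside which the curve and the weights are analytic and exactly two weights are positive. Mixed arcs are the singular, sliding and boundary regimes. The $(y,q)$-segments of [1] are of sliding type.

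In [1], single pieces of a minimal are found by pointwise minimization of an auxiliary function $S$. We ask how many pieces are needed. It turns out that a function of the same kind controls this number even where pointwise minimization gives no admissible curve.

*Definable* will mean definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. We use its cell decomposition theorem, and analytic cell decomposition for globally subanalytic sets [2]. We also use the following theorem [3]: if $u(\theta,\eta)$ is globally subanalytic and integrable in $\eta$ for each $\theta$, then $\int u(\theta,\eta)\,d\eta$ is a definable function of $\theta$.

The main proof concerns a sequence of problems, whose index $n$ is suppressed. "Bounded" means bounded in $n$. A function of $x$ on an interval is *tame* if it has the form

$$T(\theta,x,\ell_1(x),\dots,\ell_q(x)),\qquad \ell_i'=H_i(\theta,x,\ell_1,\dots,\ell_i). \tag{3}$$

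Here $q$ and the definable functions $T,H_i$ do not depend on $n$. The interval, the vector of constants $\theta$ and the solutions $\ell_i$ may depend on $n$. After substitution of $\ell_1,\dots,\ell_{i-1}$, the right side of the $i$-th equation must be continuous, and locally Lipschitz in $\ell_i\in\mathbb R$.

Tame functions of $(x,y)$ are defined by giving $T$ the further argument $y$. A *field* is a continuous tame function $h(x,y)$ that is Lipschitz in $y$. Its *leaves* are the solutions of $y'=h$; they are again tame. A field given on a closed strip between two tame curves is extended outside it as a constant in $y$.

The first lemma is a form of Khovanskii's Rolle argument [4].

**Lemma 1.** *Given finitely many tame functions of $x$, the interval can be cut at boundedly many points so that on each part they are $C^2$, have tame derivatives, and have constant sign (possibly zero). For tame functions of $(x,y)$, there are over each part boundedly many tame curves between which the signs are constant.*

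**Proof.** By cell decomposition, it suffices to show that, for a definable set $D$, the set of $x$ with $(\theta,x,\ell_1,\dots,\ell_q)\in D$ has boundedly many components. For $q=0$ this is o-minimality.

Take a $C^1$ decomposition compatible with $D$, with $\ell_q$ as last coordinate. By induction we may suppose that $(\theta,x,\ell_1,\dots,\ell_{q-1})$ stays in one cell. Each section over this cell gives a $C^1$ function $u(x)$. The expression $u'-H_q(\theta,x,\ell_1,\dots,\ell_{q-1},u)$ is tame and involves only the first $q-1$ solutions, so we may suppose that its sign is constant. If it is nonzero, $\ell_q-u$ has at most one zero. If it is zero, $\ell_q-u$ vanishes everywhere or nowhere, by uniqueness. ∎

Suppose now that the interval is compact and divided into consecutive closed *blocks*, whose number tends to infinity with $n$. To *refine* is to pass to a subsequence in $n$, restrict to a run of consecutive blocks, and merge neighboring blocks, so that their number still tends to infinity.

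A bounded number of points can be avoided by refining. We therefore use the conclusions of Lemma 1 on the whole interval without further comment. In particular, two given tame curves are disjoint or identical. Likewise, the leaves of a given field cross a given tame curve in one direction only, or have it as a leaf.

Given any set of times, we can also refine so that either every block meets it or none does. Indeed, if unboundedly many blocks meet it, we merge; otherwise we restrict.

Let $e\le\bar e$ be tame, and let $z\le\bar e$ be an arbitrary continuous function. Let $Y$ be the part of the graph of $z$ on which $z\ge e$, and suppose that $Y$ meets every block. For a field $h$, write $Q\preceq_hP$ if $Q$ lies on or below the leaf through $P$. This relation compares the values of a continuous first integral. For points of the strip $[e,\bar e]$ it depends only on the values of $h$ in the strip, since a leaf that leaves the strip never returns.

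Call $h$ *steep* if every block contains a point $P\in Y$ with $Q\preceq_hP$ for all $Q\in Y$ to the right of $P$. Call $h$ *shallow* if the same holds with "left" in place of "right". Both properties survive refinement. Comparison of leaves gives

$$h_-\le h_+,\quad Q\text{ to the left of }P,\quad Q\preceq_{h_+}P\quad\Longrightarrow\quad Q\preceq_{h_-}P. \tag{4}$$

In particular, a field lying below a shallow field is shallow.

**Lemma 2.** *After refinement, the following hold.*

*(a) A given field is steep or shallow.*

*(b) Either property persists when $e$ is replaced by a tame curve $e_1\ge e$ such that $z\ge e_1$ somewhere in every block.*

*(c) Let $h_-\le h_+$, with $h_-$ shallow and $h_+$ steep. Then every block contains a **summit**: a point $P\in Y$ such that $Q\preceq_{h_-}P$ for all $Q\in Y$ to its left and $Q\preceq_{h_+}P$ for all $Q\in Y$ to its right. Moreover, there are tame curves $e\le e^*\le\bar e^*\le\bar e$, with slopes in $[h_-,h_+]$, such that $z\le\bar e^*$ and the summits lie between $e^*$ and $\bar e^*$.*

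**Proof.** (a) Mark a $\preceq_h$-maximal point of $Y$. Keep the longer of the two runs of blocks beside its block, and repeat within that run. The number of marked points tends to infinity. If the right run was kept at least half the time, restrict to the interval spanned by the corresponding points and merge. Then $h$ is steep. In the other case it is shallow.

(b) Let $h$ be steep. In three successive blocks choose a point $Z\in Y$ on or above $e_1$, a point $P_0$ from the definition of steepness, and a point $Z'\in Y$ on or above $e_1$.

If $h\le e_1'$ along $e_1$, then $Z'\preceq_hP_0$ forces $P_0$ to lie on or above $e_1$. Otherwise let $P$ be maximal in $Y$ between the times of $Z$ and $P_0$. It dominates everything to its right. It lies on or above the leaf issuing from $Z$, hence on or above $e_1$. Now merge the blocks in threes. The shallow case follows by reversing $x$.

(c) Take a point $Q$ from the definition of shallowness, and a later point $P_0$ from the definition of steepness. Let $P$ be $\preceq_{h_+}$-maximal in $Y$ between them. By (4), $P$ is a summit. So, after merging, every block contains one.

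Restrict to the blocks between a summit $P_1$ in the first block and a summit $P_2$ in the last. If the slope of $e$ lies in $[h_-,h_+]$, put $e^*=e$, and similarly for $\bar e$. In the remaining cases use the following leaves:

| Case | Choice |
|---|---|
| $e'>h_+$ | $e^*$ is the $h_+$-leaf through $P_2$ |
| $e'<h_-$ | $e^*$ is the $h_-$-leaf through $P_1$ |
| $\bar e'>h_+$ | $\bar e^*$ is the $h_+$-leaf through $P_1$ |
| $\bar e'<h_-$ | $\bar e^*$ is the $h_-$-leaf through $P_2$ |

By the definition of a summit, the first two leaves pass on or below all summits, and the last two pass on or above $Y$. Each leaf lies in $[e,\bar e]$ at the times of $P_1$ and $P_2$, and hence between these times. Finally, $e^*\le\bar e^*$ because both are tame and this holds at the summits. ∎

**Theorem 1.** *Let $G$ and the restrictions of $F_j,g_j$ to $G$ form a globally subanalytic family, the functions being analytic near $G$ for each value of the parameter. There is a number $N$ such that every consistent problem (1), (2) of the family has a minimal consisting of at most $N$ pure and mixed arcs.*

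*In particular, for rational functions of degree at most $d$ without poles in $G$, there is such a bound $N(d,r)$ depending only on $d$ and $r$. In this case the mixed arcs are algebraic.*

**Proof.** *Step 1. General position.* Replace each mode by the two modes

$$(g_j+\delta_j,\;F_j-\varepsilon y),\qquad (g_j-\delta_j',\;F_j-\varepsilon y),\qquad \delta_j,\delta_j',\varepsilon>0,$$

and renumber. Every previously admissible curve remains admissible, and its cost increases by at most $O(\varepsilon)$. Where $g_i\ne g_j$, define $A_{ij},B_{ij},w_{ij}$ by

$$F_i=A_{ij}+B_{ij}g_i,\qquad F_j=A_{ij}+B_{ij}g_j,\qquad w_{ij}=\partial_yA_{ij}-\partial_xB_{ij}. \tag{5}$$

Almost every perturbation has three properties:

1. For $i\ne j$ we have $g_i\not\equiv g_j$, and there is no arc $y=c(x)$ along which $g_i=g_j=c'$.
2. No $w_{ij}$ vanishes identically.
3. The minimal is unique.

For the first, add one constant to both $g_i$ and $g_j$. This leaves the finitely many arcs of $\{g_i=g_j\}$ in place, so only finitely many constants are excluded. The second holds because $\varepsilon$ is subtracted from $w_{ij}$.

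For the third, the minimum value is concave in $\varepsilon$. Where it is differentiable, all minimals have the same integral $\int y\,dx$. The pointwise maximum and minimum of two minimals are minimals, so the two coincide.

Take an analytic cell decomposition of the enlarged family, with $y$ as last coordinate; for rational data take it semialgebraic. Make it compatible with $G$, with the signs of $g_i-g_j$ and $w_{ij}$, and with the orientations of all triples of modes. For each problem it cuts $[a,b]$ into boundedly many intervals. Over each interval there are boundedly many curves, the *walls*, separated by open *cells*.

We shall show that, under properties 1–3, the minimal consists of boundedly many arcs, each pure or lying on a wall. This implies the theorem, as follows.

Let the perturbation tend to zero along a generic ray, through points having properties 1–3. Along a subsequence the curves converge uniformly, the weights converge weakly, and the division points converge. The limit is a minimal of the original problem. Limits of pure arcs are pure.

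Limits of wall arcs lie in the frontier of the set swept out by the walls in the three-dimensional space of $x$, $y$ and the ray parameter. This frontier has dimension at most one. It belongs to a fixed globally subanalytic family, with the direction of the ray as a further parameter. A bounded number of further cuts therefore makes these limits analytic, with $L(x,y,y')$ attained by one fixed mode or by a fixed pair with positive analytic weights.

*Step 2. Blocks.* In a cell, let $h_1<\dots<h_k$ be the velocities of the vertices of the graph of $L$. Call $[h_i,h_{i+1}]$ the $i$-th *cone*, and let $A_i,B_i,w_i$ be the corresponding functions (5). Then $L\ge A_i+B_iv$, with equality for $v$ in the cone, and $w_i$ has a strict constant sign.

While the minimal $y$ stays in an open cell, it has at most $k$ arcs, all pure. To see this, apply the maximum principle on a compact subinterval. In the abnormal case one extreme mode is used throughout. In the normal case, let $\psi$ be the adjoint variable and put $\varphi_i=\psi-B_i(x,y)$. Near a zero of $\varphi_i$, only modes on the $i$-th edge are used, and

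$$\varphi_i'=w_i-\varphi_i\sum_j\lambda_j\,\partial_yg_j .$$

Hence each $\varphi_i$ has at most one zero. Between these zeros a single vertex is used.

It remains to bound the number of components of the set on which $y$ meets a wall. Suppose this number is unbounded along a sequence of problems. We obtain a wall $c$ and a system of blocks, each containing a point where $y=c$ and a point where $y\ne c$. It follows that $y$ differs, in every block, from any given tame curve.

Refine so that each wall is met in every block or not at all. Let $c^-\le c^+$ be the lowest and highest walls that are met. Every wall that is met has an admissible slope, since otherwise it could be met only once.

*Step 3. Strips.* Call a closed strip between two tame curves *calibrated* if it lies in the closure of a cell and the slopes of both boundaries belong to one and the same cone of that cell. By property 1, the two velocities of this cone are distinct on the boundaries too. Thus $A_i$ and $B_i$ are analytic near the strip.

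Let $u<\bar u$ be tame curves with admissible slopes in the closure of one cell. The region between them splits into boundedly many calibrated strips. Indeed, let their slopes lie in the cones $i$ and $j$.

If $i<j$, then $h_{i+1}\ge u'$ on $u$ and $h_{i+1}\le\bar u'$ on $\bar u$. A leaf of $h_{i+1}$ starting between them at the left end therefore stays between them. Its slope lies in both the cones $i$ and $i+1$, so we can continue by induction. If $i>j$, start at the right end.

Suppose $c^+$ is not the top of $G$, and let $\bar c$ be the next wall. Apply Lemma 2 to $z=y$ and the strip $[c^+,\bar c]$. The largest velocity $h_k$ is steep, because $y$ cannot rise above its leaf issuing from a point of $Y$. Similarly $h_1$ is shallow. By (a), there is an index $i$ with $h_i$ shallow and $h_{i+1}$ steep.

Part (c) now gives a calibrated strip $[e^*,\bar e^*]$, possibly degenerate, such that $y\le\bar e^*$ and $y$ meets $e^*$ in every block. If $c^+$ is the top of $G$, put $e^*=\bar e^*=c^+$. Do the same below $c^-$, with $y$ replaced by $-y$.

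Filling the intermediate regions, we obtain tame curves

$$e_0\le e_1<\dots<e_{m-1}\le e_m,\qquad e_0\le y\le e_m .$$

All the strips between them are calibrated, and $y$ meets $e_1,\dots,e_{m-1}$ in every block. Denote the two outer strips by

$$\Pi^+=\{e_{m-1}<y\le e_m\},\qquad \Pi^-=\{e_0\le y<e_1\}.$$

*Step 4. The auxiliary function.* In each strip let $A,B,w$ be the functions of its cone, and put

$$\Phi(x,y)=\int_{e_0(x)}^yB(x,\eta)\,d\eta,\qquad R=\Phi_x-A,\qquad f(x)=R(x,y(x)). \tag{6}$$

The function $-R$ plays the part of $S$ in [1]. It is tame by the integration theorem. On a boundary $e_i$, both one-sided values of $R$ equal

$$\frac{d}{dx}\Phi(x,e_i)-L(x,e_i,e_i').$$

So $R$ is continuous. Since $R_y=-w$, it is strictly monotone in $y$ in each strip.

For every admissible curve $z$ between $e_0$ and $e_m$ we have, almost everywhere,

$$L(x,z,z')\ge\frac d{dx}\Phi(x,z)-R(x,z).$$

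Equality holds if $z'$ lies in the cone of the strip containing $z$; call such a curve calibrated. Uniqueness of the minimal now gives the following principle.

**(P)** *A calibrated curve $z$ joining two points of $y$, with $R(x,z)\ge f$ between them, coincides there with $y$.*

*Step 5. The two outer strips reach the same levels.* Put $\rho=\max_{1\le i\le m-1}R(x,e_i)$. This maximum is attained on one fixed curve $e_i$. By (P) applied to that curve, $f>\rho$ somewhere in every block, after refinement. Such points can lie only in an outer strip in which $R$ increases outward. Choosing a small constant $\delta>0$, which may depend on $n$, we have $f>\rho+\delta$ somewhere in every block.

We claim the following alternative for any tame $\sigma>\rho$, after refinement.

**(A)** *Either $f<\sigma$ throughout, or every block contains a point of $y$ in $\Pi^+$ and a point of $y$ in $\Pi^-$ at which $f>\sigma$.*

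Suppose not. Up to symmetry, we may then assume that every block contains a point of $y$ in $\Pi^+$ with $f\ge\sigma$, while $f\le\sigma$ whenever $y$ is outside $\Pi^+$.

The level curve $R=\sigma$ in $\Pi^+$ is a tame curve $e>e_{m-1}$. By Lemma 2(b), (c), there is a calibrated curve $e^*\ge e$ in $\Pi^+$ that $y$ meets in every block. Since $y$ also meets $e_{m-1}$ in every block, it makes an excursion below $e^*$ with both ends on $e^*$.

During this excursion $f\le R(x,e^*)$. Inside $\Pi^+$ this follows from monotonicity of $R$. Outside $\Pi^+$ it follows from $f\le\sigma\le R(x,e^*)$. This contradicts (P) and proves (A).

*Step 6. Superposition of the outer strips.* Applying (A) to $\rho+\delta$, we see that $R$ increases outward in both outer strips. Map both into one plane by

$$(x,y)\longmapsto(x,s),\qquad s=R(x,y). \tag{7}$$

Both images contain the region $\rho<s<\bar\rho$, where $\bar\rho=\min\{R(x,e_0),R(x,e_m)\}$. By (A), $f<\bar\rho$.

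A velocity $h$ is carried by (7) to $R_x+R_yh$. Let $[\alpha_-,\alpha_+]$ and $[\beta_-,\beta_+]$ be the images of the cones of $\Pi^+$ and $\Pi^-$. Divide the region between $\rho+\delta$ and $\bar\rho$ by tame curves so that all differences of these four functions have constant signs between the curves. Apply (A) to each dividing curve.

We find two adjacent curves such that $f$ stays below the upper one and exceeds the lower one in every block, on both strips. By compactness, these properties persist when the two curves are moved toward each other by a small constant.

This gives a closed band $\sigma_0\le s\le\sigma_1$ on which $\alpha_\pm,\beta_\pm$ are fields with a fixed ordering. Let $Y$ be the part of the graph of $f$ in this band. Write $Y=Y^+\cup Y^-$, according to the strip from which a point comes. By Step 3 and Lemma 2(b), $\alpha_+$ is steep and $\alpha_-$ is shallow for $Y^+$. The same holds for $\beta_+$ and $\beta_-$ with respect to $Y^-$.

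*No refinement makes $\alpha_+$ shallow for the whole set $Y$.* Suppose that it is shallow. In the first block choose $P\in Y^+$ dominating all later points of $Y^+$. Let $\ell$ be its $\alpha_+$-leaf, and put $\sigma=\max(\ell,\sigma_0)$. To the right of $P$ we have $f\le\sigma$ whenever $y$ is in $\Pi^+$. But shallowness gives a point with $f\ge\sigma$ in every later block. This contradicts (A).

The same argument applies to $\beta_+$. Reversing $x$ shows that neither $\alpha_-$ nor $\beta_-$ can be steep for $Y$. By Lemma 2(a), we may therefore assume that $\alpha_+,\beta_+$ are steep for $Y$ and $\alpha_-,\beta_-$ are shallow for $Y$. Put

$$\gamma_-=\max(\alpha_-,\beta_-),\qquad \gamma_+=\min(\alpha_+,\beta_+).$$

Each is one of the four fields. Thus $\gamma_-$ is shallow, while $\gamma_+$ is steep and not shallow. By (4), $\gamma_-<\gamma_+$. So the two cones overlap.

Apply Lemma 2(c) to $z=f$ and these two fields. Among the resulting summits choose two, $P$ and then $P'$, that come from the same strip and have a whole block between them. Let $\ell_+$ be the $\gamma_+$-leaf through $P$, let $\ell_-$ be the $\gamma_-$-leaf through $P'$, and put

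$$H=\min(\ell_+,\ell_-,\bar e^*),$$

where $e^*,\bar e^*$ are now the curves supplied by this application of the lemma.

The curve $H$ joins $P$ to $P'$. It stays above $e^*$, hence in the band, and its slope lies in $[\gamma_-,\gamma_+]$. By the definition of a summit, $H\ge f$. Lift $H$ by (7) to the strip from which $P$ and $P'$ come. The lift is calibrated, so by (P) it coincides with $y$. But $y$ leaves that strip in every block. This contradiction proves the theorem. ∎

**Corollary.** *Let $X_1,\dots,X_r$ be polynomial vector fields of degree at most $d$ in the plane, with first components positive on a rectangle $G$. Any two points joined in $G$ by a trajectory of $\dot q\in\operatorname{conv}\{X_1,\dots,X_r\}$ are joined by one that is fastest in $G$ and has at most $N(d,r)$ pure and mixed arcs.*

Indeed, for $X_j=(X_j^1,X_j^2)$, take $g_j=X_j^2/X_j^1$ and $F_j=1/X_j^1$.

When there are two modes and $R$ is a polynomial, the superposition (7) gives a polynomial bound.

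**Theorem 2.** *Let $A,B,g_-,g_+$ be polynomials of degree at most $d$, with $g_-<g_+$ in $G$. Every consistent problem*

$$\int_a^b(A+By')\,dx\to\min,\qquad g_-\le y'\le g_+,\qquad (x,y)\in G, \tag{8}$$

*with fixed ends has a minimal with at most $(d+2)^C$ arcs, where $C$ is an absolute constant.*

**Proof.** Write $D=d+2$. The problem is to maximize $\int R\,dx$, where $R=\int_0^yB_x\,d\eta-A$. Add $\varepsilon y$ to $R$, so that the minimal is unique and $R_y\not\equiv0$. By Theorem 1 the minimal has finitely many arcs.

Its mixed arcs lie on $R_y=0$ or on the sides of $G$. Hence a polynomial bound passes to the limit $\varepsilon\to0$ as in Step 1. Put $f=R(x,y(x))$.

Take a cylindrical algebraic decomposition in the variables $(x,s,y,y_1)$, adapted to $R(x,y)-s$, $R(x,y_1)-s$, $R_y(x,y)$, $y-c_\pm$, and the four differences

$$(R_x+R_yg_\pm)(x,y)-(R_x+R_yg_\pm)(x,y_1).$$

The number of cells and the degrees are $D^{O(1)}$ [5]. Over each of $D^{O(1)}$ intervals we obtain *levels* $s=\sigma_1<\dots<\sigma_M$. We call their preimages in $G$ *lines*; let there be $m$ of them. Here $m,M\le D^{O(1)}$.

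Each region between adjacent lines is mapped by (7) onto a band between adjacent levels. The images of the velocities $g_\pm$ from all regions over one band have a fixed ordering in its interior. Make $D^{O(1)}$ further cuts so that the lines are analytic and their slopes have a fixed ordering relative to $g_\pm$.

A line whose slope is not strictly between $g_-$ and $g_+$ is met in at most one point or one pure arc. Cut at the ends of these contacts. It now suffices to bound the number of arcs on a compact interval $J$ on which $y$ meets no such line.

In a region, call the direction of increasing $R$ outward. For a point $P$ of the region, let $\ell_P^+$ be the outward pure arc issuing from $P$, continued along the outer line once it reaches that line. Define $\ell_P^-$ similarly, following the inward pure arc backward from $P$. We measure their heights by $s$.

Suppose two points $P,P'$ of $y$ can be joined by an admissible curve in the closed region. Then the highest such curve is $\min(\ell_P^+,\ell_{P'}^-)$. It is admissible, since the outer line has admissible slope if both arcs reach it. Optimality and uniqueness give:

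(i) While $y$ stays in a closed region, it is this highest curve, and so has at most three arcs.

(ii) The curve $y$ cannot leave a line of level $\sigma$ and return to it with $f\le\sigma$ in between.

Consider an interval in whose interior $f<\sigma_{k+1}$. Then $y$ stays in one component of $\{R<\sigma_{k+1}\}$. This component contains at most two regions over the band $(\sigma_k,\sigma_{k+1})$, one at each end. Call the intervals on which $f>\sigma_k$ *visits*.

A visit other than the first or last is a tent: an outward pure arc followed by an inward one. Call its apex its *peak*. The peak of the first visit is the start of its final inward arc, and that of the last visit is the end of its initial outward arc. Consecutive visits use different regions, for otherwise the highest curve between their peaks would improve on $y$.

*There are at most four visits. If there are four, the first does not start on the outer line.* To prove this, denote the regions by $\mathcal A,\mathcal B$ and their cones in the band by $[\alpha_-,\alpha_+]$, $[\beta_-,\beta_+]$.

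Consider a visit to $\mathcal B$ between visits to $\mathcal A$ with peaks $P,P'$. It must rise above $\min(\ell_P^+,\ell_{P'}^-)$, or that curve would improve on $y$. It therefore crosses one of these two leaves upward and then downward. Since the ordering of the fields is fixed, one of the following holds:

- $\beta_-<\alpha_+<\beta_+$, and its peak lies above $\ell_P^+$;
- $\beta_-<\alpha_-<\beta_+$, and its peak lies above $\ell_{P'}^-$.

The same applies with the regions exchanged. So, if there are at least four visits, we may name the regions so that

$$\alpha_-<\beta_-<\alpha_+<\beta_+ .$$

Each intermediate peak in $\mathcal B$ then lies above the $\alpha_+$-leaf from the preceding peak. Each intermediate peak in $\mathcal A$ lies above the $\beta_-$-leaf into the following peak.

If an intermediate visit to $\mathcal A$ were followed by an intermediate visit to $\mathcal B$, that $\beta_-$-leaf would start below that $\alpha_+$-leaf and end above it. This is impossible because $\beta_-<\alpha_+$. Hence there are exactly four visits, in the order $\mathcal A,\mathcal B,\mathcal A,\mathcal B$. The second peak lies above $\ell^+$ of the first, so the first visit does not start on the outer line.

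*On an interval where $f\le\sigma_k$, with equality at both ends, $y$ never returns to a line that it has left.* We use induction on $k$; the case $k=1$ is trivial. For level $\sigma_{k+1}$, statement (ii) excludes returns to lines of that level. A passage between two different such lines has an even number of visits, and starts on an outer line. It therefore has exactly two visits. The induction hypothesis applies between them. By (i), such an interval carries $O(m)$ arcs.

Finally, for each $k$, cut $J$ at the first and the last time at which $f\ge\sigma_k$. There are $O(M)$ parts. On each of them, for some $k$, we have $f\ge\sigma_k$ at both ends and $f<\sigma_{k+1}$ inside, with $\sigma_{M+1}=\infty$. Each part has at most four visits, separated by intervals of the kind just treated. Thus $J$ carries $O(Mm)$ arcs. ∎

The next statement explains why a theorem on parametric integrals enters the proof of Theorem 1.

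**Theorem 3.** *Let $B$ be analytic near $G=[a,b]\times[0,1]$, and put $\mathcal I(x)=\int_0^1B(x,y)\,dy$. Suppose $\mathcal I'$ changes sign $k$ times in $(a,b)$. For suitable constants $K$ and $V$, every minimal of*

$$\int_a^b\bigl(Ky(1-y)+By'\bigr)\,dx,\qquad |y'|\le V,\quad 0\le y\le1,\quad y(a)=y(b)=0,$$

*has at least $k$ arcs.*

**Proof.** Up to a constant, the functional is $\int S\,dx$, where $S=Ky(1-y)-\int_0^yB_x\,d\eta$. Put $\mu=\max|B_x|$ and take $K>4\mu$. Then

$$S\ge-y\,\mathcal I'(x)+(K-2\mu)\,y(1-y),$$

with equality at $y=0$ and $y=1$. Thus $S(x,\cdot)$ is least only at $y=1$ where $\mathcal I'>0$, and only at $y=0$ where $\mathcal I'<0$.

As $V\to\infty$, the minimum tends to $\int\min_yS\,dx$. So the minimals converge in measure to this pointwise minimizer. For large $V$ they pass at least $k$ times, in alternating directions, between $y<1/4$ and $y>3/4$.

The function $S_y$ vanishes only where $|y-1/2|<1/8$. Hence each upward passage contains a pure arc with $y'=V$, and each downward passage contains one with $y'=-V$. ∎

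A uniform bound on the number of arcs therefore gives a uniform bound on the number of isolated zeros of $\mathcal I$, for algebraic $B$ of bounded degree that are analytic near $G$. This is a finiteness statement of the kind proved by Varchenko and Khovanskii for the infinitesimal Hilbert sixteenth problem [6]. We do not obtain a new proof of it, since we use [3]. Taking for $B$ a Chebyshev polynomial in $x$ shows that the bound in Theorem 2 must grow at least linearly with $d$.

The reduction of an integral linear in $y'$ to a pointwise comparison is due to Miele [7] and Krotov [1]. The closest earlier finiteness theorem known to us is Sussmann's [8], for time-optimal trajectories of a fixed analytic planar system with one input. His bound is local and depends on the system. It also covers points where the two extreme velocities are opposite, which the Corollary does not. Generic smooth planar systems are treated in [9]. Theorem 1 allows any finite number of control values, and its bound is global and uniform over all degenerations of the data. We know of no earlier bound in terms of the degree for these classes.

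Two of the restrictions are necessary. With two state variables, Fuller's polynomial problem already has infinitely many switchings [10]. In the plane, without a coordinate that increases along trajectories, the controlled harmonic oscillator has no bound independent of the end points.

We have not estimated $N(d,r)$ outside the class of Theorem 2. Nor do the theorems cover integrands whose convexification in $y'$ has strictly convex parts, where Euler arcs appear.

CITED LITERATURE

1. V. F. Krotov, On the absolute minimum of functionals on a set of functions with bounded derivative, *DAN* (1961).

2. L. van den Dries, C. Miller, *Israel J. Math.*, **85**, 19 (1994); *Duke Math. J.*, **84**, 497 (1996).

3. G. Comte, J.-M. Lion, J.-P. Rolin, *Illinois J. Math.*, **44**, 884 (2000); R. Cluckers, D. J. Miller, *Duke Math. J.*, **156**, 311 (2011).

4. A. G. Khovanskii, *Fewnomials*, AMS, 1991; P. Speissegger, *J. reine angew. Math.*, **508**, 189 (1999).

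5. S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

6. A. N. Varchenko, *Funct. Anal. Appl.*, **18**, 98 (1984); A. G. Khovanskii, ibid., **18**, 119 (1984).

7. A. Miele, Extremization of linear integrals by Green's theorem, in *Optimization Techniques*, ed. G. Leitmann, Academic Press, 1962.

8. H. J. Sussmann, *SIAM J. Control Optim.*, **25**, 433 and 868 (1987).

9. U. Boscain, B. Piccoli, *Optimal Syntheses for Control Systems on 2-D Manifolds*, Springer, 2004.

10. M. I. Zelikin, V. F. Borisov, *Theory of Chattering Control*, Birkhäuser, 1994.
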